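# A short convergence proof for the asynchronous projected Richardson method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spitéri and Chau showed that the asynchronous projected Richardson method converges for all small step sizes. Their setting is a variational inequality on a finite product of closed convex sets in Hilbert spaces, with a bounded linear operator that is minorized blockwise by an M-matrix. We give a short, self-contained proof of this result. By convexity, each block of the iteration needs to be estimated only at the points of a box where that block has maximal length, and there the estimate takes one line. The interval of step sizes obtained contains the original one.

**Keywords:** asynchronous iterations, projected Richardson method, obstacle problem, M-matrix

## 1. Introduction

In the obstacle problem, one seeks a function that stays above a given function $\phi$ and satisfies an elliptic equation wherever it does not touch $\phi$. After discretization, this becomes a variational inequality on the convex set $\{v \mid v\ge\phi\}$. Since the constraint is pointwise, the unknowns can be split into blocks, and each processor can apply projected Richardson steps to its own block without waiting for the others.

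Spitéri and Chau [9, Proposition 1] proved that such iterations converge for small step sizes $\delta$, when the bounded linear operator $A$ satisfies a blockwise inequality governed by an M-matrix. The main point is that $I-\delta A$ is a contraction in a weighted maximum norm. We know three earlier ways to obtain estimates of this kind.

- In [9], the square of a block of $(I-\delta A)w$ is expanded for an arbitrary $w$. The resulting terms are controlled by a chain of inequalities involving a Jacobi matrix and its Perron–Frobenius eigenvector. Convergence is then taken from El Tarazi's theorem [6].
- One may split $A$ into blocks $A_{i,j}$ and bound $I-\delta A_{i,i}$ and the off-diagonal blocks separately; see Bertsekas and Tsitsiklis [2] and, for symmetric matrices, Ubl and Hale [10]. In the setting of [9], bounds on the individual blocks must first be extracted from the hypothesis, and then recombined.
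- In finite dimension, one may bound a logarithmic norm and apply a general estimate for the explicit Euler step; see [3, Theorem 8] and [5, Lemma 19].

The aim of this note is to replace these computations by one observation. The length of the $i$-th block of $(I-\delta A)w$ is a convex function of $w$. To bound it on the unit ball of the maximum norm, it therefore suffices to consider points whose $i$-th block has maximal length. At such a point the hypothesis gives a positive constant as lower bound, and one expansion of a square finishes the estimate. No block splitting, spectral theory or logarithmic norm is needed.

The other ingredients are classical. The expansion of the square is the usual one for coercive variational inequalities [7], and is also the starting point of [9]. Looking at a block of maximal length is familiar from diagonal dominance and from the pairings used in [3], [5]. The passage from contraction to asynchronous convergence is the standard argument of [1], [2], [4], [6], [8], which we prove again in a few lines. Our contribution is the reduction by convexity, which we have not seen used for this result.

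Section 2 contains the statement and its proof. Section 3 applies it to the discrete obstacle problem.

## 2. Convergence analysis

### 2.1. Preliminaries and background

Let $V_1,\dots,V_\alpha$ be real Hilbert spaces, with scalar products $\langle\cdot,\cdot\rangle_i$ and norms $|\cdot|_i$. Their product $V$ carries the scalar product $\langle u,v\rangle=\sum_i\langle u_i,v_i\rangle_i$ and the associated norm $\|\cdot\|$.

Given a mapping $F=(F_1,\dots,F_\alpha):V\to V$ and a starting point $u^0\in V$, the asynchronous iterations are

$$
u_i^{p+1}=\begin{cases}F_i(z^p)&\text{if } i\in s(p),\\ u_i^p&\text{if } i\notin s(p),\end{cases}
\qquad z^p=\big(u_1^{\rho_1(p)},\dots,u_\alpha^{\rho_\alpha(p)}\big). \tag{1}
$$

The nonempty sets $s(p)\subset\{1,\dots,\alpha\}$ and the integers $\rho_j(p)$ satisfy

$$
\text{each } i \text{ belongs to } s(p) \text{ for infinitely many } p, \tag{2}
$$

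$$
0\le\rho_j(p)\le p\quad\text{and}\quad\lim_{p\to\infty}\rho_j(p)=+\infty\quad\text{for each } j. \tag{3}
$$

In particular, the delays may be unbounded.

We use two textbook facts.

- **Banach's theorem.** A mapping of a Banach space into itself with Lipschitz constant less than 1 has exactly one fixed point.
- **Projection.** The projection $P_C$ onto a nonempty closed convex subset $C$ of a Hilbert space is 1-Lipschitz. Moreover, $u=P_C(y)$ if and only if $u\in C$ and $\langle y-u,v-u\rangle\le0$ for all $v\in C$.

### 2.2. The asynchronous projected Richardson method

Let $A=(A_1,\dots,A_\alpha):V\to V$ be bounded and linear, not necessarily symmetric. Fix $M>0$ such that $|A_iv|_i\le M\|v\|$ for all $i$ and $v$. The assumptions of [9] are

$$
\langle A_iv,v_i\rangle_i\ \ge\ \sum_{j=1}^{\alpha}n_{i,j}\,|v_i|_i\,|v_j|_j\qquad\text{for all } i \text{ and all } v\in V, \tag{4}
$$

$$
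N=(n_{i,j})\ \text{is an M-matrix}. \tag{5}
$$

As in [11], (5) means that $n_{i,j}\le0$ for $i\ne j$, that $N$ is invertible, and that $N^{-1}$ has nonnegative entries. There is then a vector $\gamma\in\mathbb R^\alpha$ with

$$
\gamma_i>0\quad\text{and}\quad(N\gamma)_i>0\qquad\text{for all } i. \tag{6}
$$

Indeed, $\gamma=N^{-1}(1,\dots,1)^T$ will do, since no row of $N^{-1}$ is zero.

Let $K_i\subset V_i$ be nonempty, closed and convex, let $K=\prod_iK_i$, and let $b\in V$. The problem to be solved is

$$
\begin{cases}\text{Find } u^*\in K \text{ such that}\\ \langle Au^*-b,\ v-u^*\rangle\ge0\quad\text{for all } v\in K.\end{cases} \tag{7}
$$

The projected Richardson mapping with step $\delta>0$ is

$$
F(v)=P_K\big(v-\delta(Av-b)\big),\qquad\text{that is,}\qquad F_i(v)=P_{K_i}\big(v_i-\delta(A_iv-b_i)\big). \tag{8}
$$

**Proposition 1.** *Suppose that (4) and (5) hold. Take any $\gamma$ satisfying (6), let $|\gamma|_2$ be its Euclidean norm, and put*

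$$
m=\min_i\gamma_i(N\gamma)_i>0,\qquad \delta_0=\frac{2m}{M^2|\gamma|_2^2}.
$$

*Then (7) has a unique solution $u^*$. For every $\delta\in\,]0,\delta_0[$ and every $u^0\in V$, the iterations (1)–(3) applied to the mapping (8) converge in norm to $u^*$.*

**Proof:** Equip $V$ with the equivalent norm $\|v\|_\gamma=\max_i|v_i|_i/\gamma_i$. Its unit ball is the box

$$B=\{w\in V \mid |w_j|_j\le\gamma_j\text{ for all } j\}.$$

Since $0<\delta<\delta_0$, there is $q\in\,]0,1[$ such that $\gamma_i^2-2\delta m+\delta^2M^2|\gamma|_2^2\le q^2\gamma_i^2$ for all $i$.

*Step 1: the estimate.* We claim that, for each $i$,

$$
|w_i-\delta A_iw|_i\le q\gamma_i\qquad\text{for all } w\in B. \tag{9}
$$

This is trivial if $V_i=\{0\}$. Otherwise, replace $w_i$ by the two ends of a diameter through $w_i$ of the ball of radius $\gamma_i$ in $V_i$. This gives two points of $B$, and $w$ lies on the segment between them. As the left side of (9) is convex in $w$, we may assume that $|w_i|_i=\gamma_i$.

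Since $n_{i,j}\le 0$ for $j\ne i$, assumption (4) now gives $\langle A_iw,w_i\rangle_i\ge\gamma_i(N\gamma)_i\ge m$. Also $\|w\|\le|\gamma|_2$. Hence

$$
|w_i-\delta A_iw|_i^2\ \le\ \gamma_i^2-2\delta m+\delta^2M^2|\gamma|_2^2\ \le\ q^2\gamma_i^2 .
$$

*Step 2: the solution.* By (9), $I-\delta A$ has operator norm at most $q$ for $\|\cdot\|_\gamma$. Each $P_{K_i}$ is 1-Lipschitz, so

$$
\|F(v)-F(v')\|_\gamma\le q\,\|v-v'\|_\gamma\qquad\text{for all } v,v'\in V. \tag{10}
$$

Thus $F$ has exactly one fixed point $u^*$. By the characterization of $P_K$, the fixed points of $F$ are precisely the solutions of (7).

*Step 3: the iterations.* Put $e_p=\|u^p-u^*\|_\gamma$. By (10),

$$
\|F(z^p)-u^*\|_\gamma\le q\max_j e_{\rho_j(p)}. \tag{11}
$$

Each block of $u^{p+1}$ is a block of $u^p$ or of $F(z^p)$, so $e_p\le e_0$ by induction. Hence $L=\limsup_p e_p$ is finite. By (2), for each $i$ and all large $p$ we have $u_i^p=F_i(z^t)$, where $t$ is the last time before $p$ with $i\in s(t)$, and $t\to\infty$ as $p\to\infty$. Then (11) and (3) give $L\le qL$. Therefore $L=0$. ∎

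**Remark 1.** The threshold found in [9] is recovered. Let $D$ be the diagonal part of $N$, and let $r<1$ be the spectral radius of the Jacobi matrix $J=I-D^{-1}N$. In [9], $\gamma$ is a positive vector with $J\gamma=r\gamma$. For such a vector $N\gamma=(1-r)D\gamma$, so (6) holds and

$$
\delta_0\ \ge\ \frac{2\,(1-r)\,(\min_i n_{i,i})\,(\min_i\gamma_i)^2}{M^2|\gamma|_2^2}.
$$

The right side is the value given in [9].

**Remark 2.** The proof also avoids two minor difficulties in [9]. First, a positive eigenvector of $J$ need not exist when $N$ is reducible, as $N=\begin{pmatrix}1&-1\\0&1\end{pmatrix}$ shows. Second, one inequality there uses $1-2\delta n_{i,i}\ge0$, which does not follow from $\delta<\delta_0$. Neither irreducibility nor this sign condition is used above.

**Remark 3.** The factor 2 in $\delta_0$ cannot be increased. Take $\alpha=1$, $V=K=\mathbb R^2$, $b=0$ and $A=\begin{pmatrix}a&-c\\c&a\end{pmatrix}$ with $a>0$. With $N=(a)$ and $M^2=a^2+c^2$, we get $\delta_0=2a/M^2$. Here $\|F(v)\|^2=(1-2\delta a+\delta^2M^2)\|v\|^2$. So for $\delta\ge\delta_0$ and $u^0\neq0$, the iteration without delays does not converge to $u^*=0$.

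## 3. Application to the test problem

The test problem of [9] is the obstacle problem for the Laplacian on $[0,1]^3$ with homogeneous Dirichlet conditions. It is discretized by finite differences with mesh size $h=1/(n+1)$. Cutting the grid into $\alpha=n$ slices gives $V_i=\mathbb R^{n^2}$, $K_i=\{v_i \mid v_i\ge\phi_i\}$ and

$$
A_iv=h^{-2}(2v_i-v_{i-1}-v_{i+1})+\Lambda v_i,\qquad v_0=v_{n+1}=0,
$$

where $\Lambda$ is the positive definite five-point matrix of a slice. As observed in [9], (4) and (5) hold with $N=h^{-2}\operatorname{tridiag}(-1,2,-1)$; inequality (4) follows from the Cauchy–Schwarz inequality.

Second differences are exact on quadratics, so $\gamma_i=ih(1-ih)/2$ satisfies $N\gamma=(1,\dots,1)^T$. We then have $m\ge h/4$ and $|\gamma|_2^2\le1/(64h)$. Since $A$ is symmetric with absolute row sums at most $12/h^2$, we may take $M=12/h^2$. Proposition 1 thus gives convergence for $0<\delta<2h^6/9$, for every obstacle, every starting point and every schedule satisfying (2) and (3).

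This bound is conservative, because Proposition 1 does not exploit symmetry. Step-size rules adapted to symmetric matrices are given in [10], and computational experiments are reported in [9].
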